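\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\fat}{Fat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{Nearly Tight Generalization Bounds for Neural Networks via\\ Gaussian Descriptions and Locally Decodable Codes}
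\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the activation function governs the sample complexity of norm-bounded networks. The class in question is
\[
\cn=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1:\ \|W_i\|\le O(1),\ \|W_i-W_i^0\|_F\le R\right\},
\]
with width $d$, inputs in $[-1,1]^d$, fixed reference matrices $W_i^0$ and a bounded Lipschitz loss. For a family of analytic activations that includes the sigmoid and softplus, Daniely and Granot proved a bound of $\tilde O(dR^2/\epsilon^2)$, in which the power of $\log d$ grows with the depth. We improve it to $O(dR^2\log(d)/\epsilon^2)$, and prove a lower bound of $\Omega(dR^2/\epsilon^2)$. Apart from the product of the layers' Lipschitz constants, our bound is polynomial in the depth.

We also extend the theorem to all Lipschitz activations. If $\rho$ has H\"older smoothness $s\ge1$, the sample complexity is $\tilde O\left(\min(d^{1+1/s}R^2,d^2)/\epsilon^2\right)$. For every $s$ this is tight up to a factor $d^{o(1)}$, already at depth three. In particular, ReLU networks can require $d^{2-o(1)}$ examples when $R=1$. This gives a negative answer to the question of whether the $\tilde O(dR^2/\epsilon^2)$ bound holds for the ReLU.

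For the upper bounds we describe a network by its weights corrupted with \emph{complex} Gaussian noise, which passes through holomorphic layers almost without bias. For the lower bound we store Reed--Muller codewords in the first layer, and let the rest of the network decode them locally.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the number of examples needed for uniform convergence over networks with norm constraints. Take inputs in $[-1,1]^d$, $t$ layers of width at most $d$, a scalar output, and an activation $\rho:\reals\to\reals$ applied to each coordinate. Given reference matrices $W_1^0,\ldots,W_t^0$, such as the weights at initialization, let
\[
\cn_R=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1:\ \|W_i\|\le O(1),\ \|W_i-W_i^0\|_F\le R\right\}.
\]
For now, regard $t$ as a constant. Counting parameters gives a sample complexity of $\tilde O(d^2/\epsilon^2)$, and one hopes to do better when $R^2\ll d$. The spectrally normalized bounds of \cite{BFT,NBS} give $\tilde O(d^2R^2/\epsilon^2)$, which is no better for $R\ge1$. Daniely and Granot \cite{DG19} went below the parameter count. Using approximate description length, they obtained $\tilde O(dR^2/\epsilon^2)$ for \emph{strongly bounded} activations, a family of analytic functions. With the logarithms restored, their bound on the generalization gap from $m$ examples is
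\[
O\left(\sqrt{\frac{dR^2\log^t(d)\log(md)}{m}}\,\log m\right).
\]
Among the problems they leave open are reducing the logarithmic factors and treating other activations, notably the ReLU.

Subsequent work has handled two special cases. The first is depth two. Here Lipschitz activations were treated in \cite{VSS} for zero reference matrices and in \cite{DG24} for general ones; see also \cite{MS,LX}. The answer remains $\tilde O(dR^2/\epsilon^2)$, and \cite{DG24} conjectures that similar bounds hold for deeper networks with any Lipschitz activation. The second case is zero reference matrices. Here there are bounds in terms of the product of all Frobenius norms \cite{NTS,GRS}, and Shamir \cite{Sh26} recently proved a bound of $\tilde O(tR^4/\epsilon^4)$ for contractive layers and inputs in the unit ball. On our domain, whose radius is $\sqrt d$, the latter becomes $\tilde O(td^2R^4/\epsilon^4)$. Neither line of work improves the dependence on $d$ and $R$ for the general class $\cn_R$.

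Our first result reduces the bound of \cite{DG19}, under the same assumptions, to
\[
O\left(\sqrt{\frac{dR^2\log d}{m}}\right)
\]
at every depth. When the layers are contractions, the hidden constant is polynomial in $t$, in contrast with the factor $\log^t d$ above. We also show that only the last logarithm can possibly be removed, for every non-affine activation. The lower bound in \cite{DG19} was proved for the ReLU, which their upper bound does not cover.

Is smoothness really needed? It is, and we determine its price. For activations of H\"older smoothness $s$, the worst-case sample complexity of $\cn_R$ is
\[
d^{\pm o(1)}\cdot\frac{\min\left(d^{1+1/s}R^2,\ d^2\right)}{\epsilon^2}.
\]
The upper bound holds at every constant depth. The lower bound holds at depth three, for every Lipschitz activation with a singularity of the form $z_+^s$. Thus, for $R=1$, depth three and constant $\epsilon$, the answer is $d^{1+o(1)}$ for the sigmoid and softplus, $d^{3/2+o(1)}$ for the ELU, and $d^{2+o(1)}$ for the ReLU. The conjectured extension to Lipschitz activations therefore fails at the first open depth. Lower bounds with a polynomial dependence on the width were known for specially designed maps that do not act coordinate-wise \cite{DG24,MS}. Ours apply to the standard activations.

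Are the reference matrices to blame? Only in part. With zero reference matrices, depth three ReLU networks shatter $R^{-o(1)}\min(dR^4,d^2)$ points. This nearly matches the smaller of the parameter count and the $O(dR^4)$ bound of \cite{NTS,GRS}, and again rules out $\tilde O(dR^2)$. The same construction shows that the width-independent bound of \cite{Sh26} cannot be extended to nonzero reference matrices.

The upper bounds keep the central idea of \cite{DG19}, which is to describe a function by an unbiased random estimator. Our estimator is the network itself, with Gaussian noise added to its weights, as in the PAC-Bayes analysis of \cite{NBS}. Real noise biases every neuron, and these biases add up over the width. Complex noise cancels the bias, by the mean value property of holomorphic functions. This device is known in the theory of measurement error \cite{St89}; our task is to control it through many layers whose activation is holomorphic only in a strip. The lower bound rests on a different observation. Near a singularity, a few neurons can compute the parity of several very small signals. This is enough to run the local decoder of a Reed--Muller code \cite{BF,Ye}, and summing over all decoding lines turns a tiny signal into a unit margin.

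\section{Preliminaries}

\subsection{Notation}
The Euclidean norm of a vector and the spectral norm of a matrix are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a tuple of matrices, $\|\bW\|_F^2=\sum_i\|W_i\|_F^2$. We write $z_+=\max(z,0)$, and $\clip(z)$ is the point of $[-1,1]$ nearest to $z$. The symbol $\lesssim$ hides a universal constant. Throughout, $Z$ is a standard Gaussian vector and $\xi$ is a vector of independent uniform signs. Finally,
\[
\cl(D)=\exp\left(\sqrt{\ln D\,\ln\ln D}\right)=D^{o(1)}.
\]

\subsection{Uniform Convergence, Covering and Shattering}
Let $\ch$ be a class of functions from $\cx$ to $\reals^k$. An \emph{$(L,B)$-loss} is a map $\ell:\reals^k\times\cy\to[0,B]$ that is $L$-Lipschitz in its first argument with respect to $\|\cdot\|_\infty$. For a sample $S=((x_i,y_i))_{i=1}^m\sim\cd^m$, with $m\ge2$, put
\[
\rep_\cd(S,\ch)=\sup_{h\in\ch}\left[\E_{(x,y)\sim\cd}\,\ell(h(x),y)-\frac1m\sum_{i=1}^m\ell(h(x_i),y_i)\right].
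\]
By sample complexity we mean the sample size beyond which $\E\rep_\cd(S,\ch)\le\epsilon$ for all $\cd$. We state our bounds in expectation. By McDiarmid's inequality, the upper bounds also hold with probability $1-\delta$ after adding $B\sqrt{\ln(1/\delta)/(2m)}$.

Write $\|h\|_S^2=\frac1m\sum_i\|h(x_i)\|_\infty^2$. Let $N(\ch,m,\epsilon)$ be the supremum, over samples of size $m$, of the size of a smallest $\epsilon$-cover of $\ch$ in $\|\cdot\|_S$.

\begin{lemma}[{\cite[Lemma 2.3]{DG19}}]\label{lem:dudley}
If $\ln N(\ch,m,\epsilon)\le n/\epsilon^2$ for all $0<\epsilon\le1$, then every $(L,B)$-loss satisfies $\E\rep_\cd(S,\ch)\lesssim(L+B)\sqrt{n/m}\,\ln m$.
\end{lemma}

A real-valued class \emph{$\gamma$-shatters} a set $A$ if for every $g:A\to\{\pm1\}$ it contains an $h$ with $gh\ge\gamma$ on $A$. We write $\fat(\ch)$ for the largest size of a $1$-shattered set. Our lower bounds use the \emph{ramp loss} $\ell(z,y)=(1-y\clip(z))/2$ and the following standard fact.

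\begin{lemma}\label{lem:lower}
Suppose that $\E_\xi\sup_{h\in\ch}\sum_{x\in A}\xi_x\clip(h(x))\ge\gamma|A|$. Let $\cd$ be uniform on $A\times\{\pm1\}$. Then, for the ramp loss and $m\ge|A|$,
\[
\E\rep_\cd(S,\ch)\ge\frac\gamma4\sqrt{\frac{|A|}m}.
\]
In particular, this holds with $\gamma=1$ when $A$ is $1$-shattered.
\end{lemma}
\begin{proof}
Let $Y_x=\sum_{i:x_i=x}y_i$. Then $\rep_\cd(S,\ch)=\frac1{2m}\sup_h\sum_xY_x\clip(h(x))$. The vector $(Y_x)$ has the law of $(\xi_x|Y_x|)$, so Jensen's inequality gives $\E\rep_\cd(S,\ch)\ge\gamma|A|\,\E|Y_x|/(2m)$. With $\mu=m/|A|\ge1$ we have $\E Y_x^2=\mu$ and $\E Y_x^4\le\mu+3\mu^2\le4\mu^2$. By H\"older's inequality, $\E|Y_x|\ge\sqrt\mu/2$.
\end{proof}

\subsection{Basic Inequalities}
We use symmetrization, the contraction principle, Dudley's integral and Khintchine's inequality in their usual forms \cite{LT,Ve}. We also need four further facts.
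\begin{enumerate}
\item[(F1)] If $F$ is real-valued and $v$-Lipschitz, then $F(Z)$ has variance at most $v^2$, and $\Pr(|F(Z)-\E F(Z)|>u)\le2e^{-u^2/(2v^2)}$.
\item[(F2)] For a vector $u$, a Borel set $A$, and a Borel function $F$ that is bounded above,
\[
\Pr(u+Z\in A)^2\le e^{\|u\|^2}\Pr(Z\in A),\qquad \E F(u+Z)\le\tfrac12\|u\|^2+\ln\E e^{F(Z)}.
\]
These are the Cauchy--Schwarz and Donsker--Varadhan inequalities for a Gaussian shift.
\item[(F3)] A $k\times k'$ matrix of independent standard Gaussians, or of independent uniform signs, has norm $\lesssim\sqrt k+\sqrt{k'}+u$ with probability at least $1-2e^{-u^2}$ \cite[Theorem 4.4.5]{Ve}.
\item[(F4)] Independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le b$ satisfy $\E\|\sum_iX_i\|\le(e-1)\|\sum_i\E X_i\|+b\ln k$ \cite[Theorem 5.1.1]{Tr}.
\end{enumerate}

\section{Gaussian Description Length}

In \cite{DG19} a function is encoded by a short random string, from which it can be estimated without bias. We encode it by a short vector, which the decoder sees through Gaussian noise. The squared length of the vector takes the place of the number of bits.

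\begin{definition}\label{def:gd}
Let $v>0$ and $n\ge1$. A \emph{$(v,n)$-Gaussian description} of a class $\ch$ of functions from $\cx$ to $\reals^k$ consists of a dimension $P$, vectors $u_h\in\reals^P$ with $\|u_h\|^2\le n$, and maps $T_x:\reals^P\to\reals^k$, such that for all $h\in\ch$ and $x\in\cx$:
\begin{enumerate}
\item every coordinate of $T_x$ is $v$-Lipschitz;
\item $T_x(u_h)=h(x)$;
\item $\|\E T_x(u_h+Z)-h(x)\|_\infty\le v/P^2$.
\end{enumerate}
\end{definition}

The third condition is the substantial one, since the first two only guarantee a bias of $v\sqrt P$. We first turn a description into a cover. The argument is the Gaussian shift argument from the proof of the dual Sudakov inequality \cite{LT}.

\begin{lemma}\label{lem:cover}
If $\ch$ has a $(v,n)$-Gaussian description, then for every sample $S$ it has a cover in $\|\cdot\|_S$ of radius $\lesssim v\sqrt{\ln(2k)}$ and size at most $e^{2n}$.
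\end{lemma}
\begin{proof}
Write $T(z)$ for the function $x\mapsto T_x(z)$. By (F1), a union bound over the coordinates, and condition 3, there is $w\lesssim v\sqrt{\ln(2k)}$ such that
\begin{equation}\label{eq:w}
\E\|T(u_h+Z)-h\|_S^2\le w^2\qquad\text{for all }h\in\ch.
\end{equation}
Let $h_1,\ldots,h_K\in\ch$ have pairwise distances greater than $4w$. The sets $A_j=\{z:\|T(z)-h_j\|_S\le2w\}$ are disjoint, and $\Pr(u_{h_j}+Z\in A_j)\ge\frac34$ by Markov's inequality. By (F2), $\Pr(Z\in A_j)\ge\frac9{16}e^{-n}$. Hence $K\le\frac{16}9e^n\le e^{2n}$. A maximal such family is a $4w$-cover.
\end{proof}

For scalar outputs a description at a single scale controls uniform convergence, and no factor of $\ln m$ is lost. The use of relative entropy to bound a Rademacher average follows \cite{KST}.

\begin{lemma}\label{lem:scalar}
If a real-valued class $\ch$ has a $(v,n)$-Gaussian description, then for every $(L,B)$-loss and every $\cd$,
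\[
\E\rep_\cd(S,\ch)\lesssim(B+Lv)\sqrt{\frac nm}.
\]
\end{lemma}
\begin{proof}
By symmetrization it suffices to show, for a fixed $S$, that $\E_\xi\sup_h\sum_i\xi_i\ell(h(x_i),y_i)\lesssim(B+Lv)\sqrt{nm}$. Use the previous proof to split $\ch$ into at most $e^{2n}$ cells $\ch_j$, each within distance $4w\lesssim v$ of a center $h_j$. Put $F_j(\xi)=\sup_{h\in\ch_j}\sum_i\xi_i\ell(h(x_i),y_i)$. Flipping one sign changes $F_j$ by at most $2B$, so $F_j-\E F_j$ is subgaussian with variance proxy $mB^2$. Therefore
\[
\E\max_jF_j\le\max_j\E F_j+2B\sqrt{nm}.
\]
Let $\bar h(x)=\E T_x(u_h+Z)$. The contraction principle gives
\begin{equation}\label{eq:split}
\E F_j\le L\,\E\sup_{h\in\ch_j}\sum_i\xi_i(\bar h-h_j)(x_i)+L\,\E\sup_{h\in\ch}\sum_i\xi_i(h-\bar h)(x_i).
\end{equation}

To bound the first expectation, let $g_i(z)=T_{x_i}(z)-h_j(x_i)$, and for $\lambda>0$ let
\[
F_\xi(z)=\sum_i\left(\lambda\xi_ig_i(z)-\tfrac12\lambda^2g_i(z)^2\right).
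\]
For $h\in\ch_j$, the triangle inequality and \eqref{eq:w} give $\E\sum_ig_i(u_h+Z)^2\le25w^2m$. So (F2) yields
\[
\lambda\sum_i\xi_i(\bar h-h_j)(x_i)\le\frac n2+\frac{25}2\lambda^2w^2m+\ln\E_Ze^{F_\xi(Z)}.
\]
The right side does not depend on $h$. Since $\E_\xi e^{F_\xi(z)}\le1$ for every $z$, its last term has nonpositive expectation over $\xi$, by Jensen's inequality. Optimizing $\lambda$ bounds the first expectation in \eqref{eq:split} by $5w\sqrt{nm}$.

For the second, note that $(h-\bar h)(x)$ is bounded by $v/P^2$, and is a $2v$-Lipschitz function of $u_h$. These functions thus have an $\epsilon$-cover of log-size $P\ln(1+4v\sqrt n/\epsilon)\le4Pv\sqrt n/\epsilon$. Dudley's integral bounds the second expectation by a constant times
\[
\sqrt m\int_0^{2v/P^2}\sqrt{Pv\sqrt n/\epsilon}\;d\epsilon\lesssim v\sqrt{nm}.\qedhere
\]
\end{proof}

\subsection{Polynomial Activations}
Fix $d\ge2$ and widths $d_0,\ldots,d_t\le d$. Let $\cx$ be the ball of radius $\sqrt d$ in $\reals^{d_0}$. For $\bW=(W_1,\ldots,W_t)$ with $W_i\in\reals^{d_i\times d_{i-1}}$, write $f^\rho_\bW=W_t\circ\rho\circ\cdots\circ\rho\circ W_1$, and define
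\[
\cn^\rho_{r,R}(\bW^0)=\left\{f^\rho_\bW:\ \|W_i\|\le r\text{ and }\|W_i-W_i^0\|_F\le R\text{ for all }i\right\}.
\]
To see where a description of this class should come from, suppose that $\rho$ is a polynomial. Then $f^\rho_\bW(x)$ is a polynomial in the weights, and makes sense for complex weights. Let $\zeta$ be a tuple of complex matrices whose real and imaginary parts have independent standard Gaussian entries. As $\zeta$ and $e^{i\theta}\zeta$ have the same law, every non-constant monomial in $\zeta$ has mean zero. So for every $\sigma$ and at every depth,
\[
\E f^\rho_{\bW+\sigma\zeta}(x)=f^\rho_\bW(x).
\]

\subsection{Activations Holomorphic in a Strip}
The sigmoid has poles, so this identity is only available while all neurons stay near the real axis. We prove that they do by induction. If the earlier layers stay in the strip, the next layer is nearly unbiased, and concentration then keeps it in the strip as well.

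\begin{lemma}\label{lem:holo}
There is a universal $c_0>0$ with the following property. Let $r,R\ge1$ and $0<\tau\le t^{-1/2}$. Let $\phi$ be real on $\reals$ and holomorphic in a neighborhood of $\Sigma=\{z:|\mathrm{Im}\,z|\le\tau\}$, with $|\phi'|\le a$ on $\Sigma$. Put
\[
\kappa=\max\left(1,\ ar(1+1/t)\right),\qquad\Lambda=\kappa^{t-1}(1+t|\phi(0)|)\sqrt{td}.
\]
Then for every $0<v\le c_0\tau/\sqrt{\ln(td)}$, the class $\cn^\phi_{r,R}(\bW^0)$ has a $(v,\ tR^2\Lambda^2/v^2)$-Gaussian description.
\end{lemma}
\begin{proof}
Identify the tuples $\bV$ of complex weight matrices with $\reals^P$. Then $P\le p:=2td^2$, and $8t\le p\le(td)^3$.

\emph{The decoder.} Let $\Pi$ be the nearest point projection, in Frobenius norm, onto the complex matrices of spectral norm at most $r(1+1/t)$. Let $\pi$ be the nearest point projection onto $\Sigma$. Both sets are convex, so both projections are $1$-Lipschitz, and $\phi\circ\pi$ is $a$-Lipschitz. For $x\in\cx$ define
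\[
y_0=x,\qquad z_l(\bV)=\Pi(V_l)\,y_{l-1}(\bV),\qquad y_l(\bV)=\phi(\pi(z_l(\bV))).
\]
We have $\|y_l\|\le\kappa\|y_{l-1}\|+|\phi(0)|\sqrt d$, and hence $\|y_l\|\le\kappa^l(1+l|\phi(0)|)\sqrt d$. Also, with $z_0=0$,
\[
\|z_l(\bV)-z_l(\bV')\|\le\|V_l-V_l'\|_F\,\|y_{l-1}(\bV)\|+\kappa\|z_{l-1}(\bV)-z_{l-1}(\bV')\|.
\]
Unrolling this and applying Cauchy--Schwarz shows that every $z_l$ is $\Lambda$-Lipschitz on $\reals^P$. Set $\sigma=v/\Lambda$. For each $h$ in the class fix admissible weights $\bW$ with $h=f^\phi_\bW$, and let
\[
u_h=(\bW-\bW^0)/\sigma,\qquad T_x(u)=\mathrm{Re}\,z_t(\bW^0+\sigma u).
\]
Then $\|u_h\|^2\le tR^2\Lambda^2/v^2$, and conditions 1 and 2 of Definition \ref{def:gd} hold. It remains to bound the bias.

\emph{The good events.} Fix $x$ and $\bW$, and let $\zeta=(\zeta_1,\ldots,\zeta_t)$ be a standard Gaussian in $\reals^P$. For neuron $j$ of layer $l$ put
\[
F_{l,j}(\zeta)=z_{l,j}(\bW+\sigma\zeta)-z_{l,j}(\bW).
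\]
This is a complex-valued $v$-Lipschitz function. By (F3), there is a universal $C_1\ge1$ for which the event $G_0=\{\|\zeta_l\|\le C_1\sqrt{d\ln p}\text{ for all }l\}$ has probability at least $1-p^{-5}$. On $G_0$ we have $\|\zeta\|_F\le C_1p$ and, if $c_0$ is small,
\begin{equation}\label{eq:spec}
\sigma\|\zeta_l\|\le C_1v\sqrt{\ln(p)/t}\le\tau/\sqrt t\le r/t.
\end{equation}
For $l\ge1$ define
\[
G_l=G_{l-1}\cap\left\{|F_{l,j}(\omega\zeta)|\le\tau\text{ for all }j\text{ and all complex }|\omega|\le1\right\}.
\]
All these events are invariant under $\zeta\mapsto e^{i\theta}\zeta$. We prove by induction that $\Pr(G_{l-1}^c)\le lp^{-5}$ for $1\le l\le t$. Assume this for a given $l$, and write $G=G_{l-1}$.

\emph{Layer $l$ is nearly unbiased.} Let $\zeta\in G$ and $|\omega|\le1$. In the computation of $z_l(\bW+\sigma\omega\zeta)$, the projection $\Pi$ acts as the identity by \eqref{eq:spec}. So does $\pi$, because $z_1(\bW),\ldots,z_{l-1}(\bW)$ are real and $\zeta\in G$. It follows that $\omega\mapsto F_{l,j}(\omega\zeta)$ is holomorphic in the open unit disc. It is continuous on the closed disc and vanishes at $0$, so its average over each centered circle is zero. Fix $|\omega|\le1$ and let $Y=F_{l,j}(\omega\zeta)$. Since $G$ and the law of $\zeta$ are rotation invariant, $\E[Y\one_G]=0$. Consequently
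\[
\Pr(G)\,\E Y=\E\left[(Y-\E Y)\one_{G^c}\right].
\]
By (F1), $\E|Y-\E Y|^2\le2v^2$. Moreover $\Pr(G^c)\le tp^{-5}\le p^{-4}/8$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:bias}
|\E F_{l,j}(\omega\zeta)|\le2\sqrt{2v^2\Pr(G^c)}\le v/p^2.
\end{equation}

\emph{Layer $l$ stays in the strip.} Take a $1/(C_1p)$-net of the closed unit disc with at most $9C_1^2p^2$ points. On $G_0$, moving $\omega$ to the nearest net point changes $F_{l,j}(\omega\zeta)$ by at most $v$. So, by \eqref{eq:bias}, on $G\setminus G_l$ there are a neuron $j$ and a net point $\omega$ for which $F_{l,j}(\omega\zeta)$ deviates from its mean by more than $\tau-2v\ge\tau/2$. Applying (F1) to the real and imaginary parts,
\[
\Pr(G\setminus G_l)\le36C_1^2p^2d\,e^{-\tau^2/(16v^2)}\le p^{-5}
\]
when $c_0$ is small enough. This completes the induction. Condition 3 is \eqref{eq:bias} with $l=t$ and $\omega=1$.
\end{proof}

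\section{Sample Complexity of Neural Networks}

We now state the main results. The class in \cite[Theorem 5.1]{DG19} requires $\|W_i^0\|\le r$ and $\|W_i-W_i^0\|\le r$, so it is contained in $\cn^\rho_{2r,R}(\bW^0)$. The networks in our lower bounds have $\|W_i\|,\|W_i^0\|,\|W_i-W_i^0\|\le1$, so they satisfy both definitions.

\begin{definition}
An activation $\rho$ is \emph{strongly bounded} \cite{DG19} if for some $\beta$ we have $\|\rho^{(j)}\|_\infty\le j!\beta^j$ for all $j\ge1$. Let $s=k+\alpha\ge1$, with $k$ an integer and $0<\alpha\le1$. We call $\rho$ \emph{$s$-smooth} if it is Lipschitz and $k$ times differentiable, and $\rho^{(k)}$ is $\alpha$-H\"older on $\reals$.
\end{definition}

Thus $1$-smooth simply means Lipschitz. The sigmoid and the softplus $\ln(1+e^z)$ are strongly bounded \cite{DG19}.

\begin{theorem}\label{thm:analytic}
Let $\rho$ be strongly bounded, let $r,R\ge1$, and let $\ch=\cn^\rho_{r,R}(\bW^0)$ for arbitrary $\bW^0$. Put
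\[
n=t^3(1+t|\rho(0)|)^2\,\max\left(1,r\|\rho'\|_\infty\right)^{2t-2}\,dR^2\ln(td).
\]
If $d_t=1$, then for every $(L,B)$-loss and every distribution $\cd$,
\[
\E\rep_\cd(S,\ch)\le C_\rho(L+B)\sqrt{\frac nm},
\]
where $C_\rho$ depends only on $\rho$. For general $d_t$ the same bound holds with an additional factor of $\ln m$.
\end{theorem}

\begin{theorem}\label{thm:holder}
Let $\rho$ be $s$-smooth, let $r,R\ge1$, and let $\ch=\cn^\rho_{r,R}(\bW^0)$ for arbitrary $\bW^0$. For every $(L,B)$-loss and every distribution $\cd$,
\[
\E\rep_\cd(S,\ch)\le C(L+B)\sqrt{\frac{\min(d^{1+1/s}R^2,\ d^2)\ln d}m}\,\ln m,
\]
where $C$ depends only on $\rho,s,t,r$.
\end{theorem}

We turn to lower bounds. The first shows that, at fixed depth, the scalar bound of Theorem \ref{thm:analytic} cannot be improved by more than $\sqrt{\ln d}$ in general.

\begin{theorem}\label{thm:lower-all}
For every continuous non-affine $\rho$ there is $c>0$ such that the following holds for $d\ge1/c$ and $1\le R\le\sqrt d$. Let $\ch=\cn^\rho_{1,R}(\mathbf 0)$, with widths $(d,d,1)$. There is a distribution $\cd$ on $\{\pm1\}^d\times\{\pm1\}$ such that, for the ramp loss and all $m\ge dR^2$,
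\[
\E\rep_\cd(S,\ch)\ge c\sqrt{\frac{dR^2}m}.
\]
\end{theorem}

The second shows that the exponent in Theorem \ref{thm:holder} is the right one.

\begin{definition}
A Lipschitz activation $\rho$ has a \emph{kink of order $s\ge1$} if there are a point $z_0$ and $C^\infty$ functions $\rho_0,\rho_1$, with $\rho_1(0)\ne0$, such that $\rho(z_0+z)=\rho_0(z)+z_+^s\rho_1(z)$ for all $z$ near $0$.
\end{definition}

The following activations are both $s$-smooth and have a kink of order $s$: the ReLU and leaky ReLU for $s=1$; the softsign $z/(1+|z|)$ and the ELU (equal to $z$ for $z\ge0$ and to $e^z-1$ otherwise) for $s=2$; and $z_+^se^{-z}$ for any $s\ge1$.

\begin{theorem}\label{thm:kink}
Let $\rho$ have a kink of order $s$, and consider depth three networks with widths $(d,d,d,1)$. There is $D_0=D_0(\rho,s)$ such that:
\begin{enumerate}
\item For every $d\ge D_0$ there are reference matrices of spectral norm at most $1$ such that, for all $R\ge1$,
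\[
\fat\left(\cn^\rho_{1,R}(\bW^0)\right)\ge\frac{\min(d^{1+1/s}R^2,\ d^2)}{\cl(d)^{14}}.
\]
\item If $D_0\le R^2\le d$, then
\[
\fat\left(\cn^\rho_{1,R}(\mathbf 0)\right)\ge\frac{\min(dR^{2+2/s},\ d^2)}{\cl(R^2)^{14}}.
\]
\end{enumerate}
In both cases the shattered set lies in $\{\pm1\}^d$, and only the first layer depends on the labels.
\end{theorem}

By Lemma \ref{lem:lower}, the sample complexity is $\Omega(\fat/\epsilon^2)$ for small $\epsilon$. The last result concerns inputs in the unit ball, which is the setting of \cite{MS,Sh26}.

\begin{theorem}\label{thm:ball}
Let $\rho$ be the ReLU and let $d$ be large. There are reference matrices of spectral norm at most $1$, with widths $(d,d,d,1)$, such that $\cn^\rho_{1,1}(\bW^0)$ $\gamma$-shatters at least $d/\cl(d)^5$ unit vectors, for $\gamma=\cl(d)^{-8}$.
\end{theorem}

Hence, with reference matrices, no sample complexity bound for depth three ReLU networks on the unit ball is polynomial in the norms, $1/\epsilon$ and $\log d$.

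\subsection{Proof of Theorem \ref{thm:analytic}}
The Taylor series of $\rho$ at real points extend it holomorphically to $|\mathrm{Im}\,z|<1/\beta$. For real $x$ and $|y|\le1/(2\beta)$, the series for $\rho'(x+iy)$ has real part $\rho'(x)+O(y^2)$ and imaginary part $O(|y|)$. The constants depend only on $\beta$. Hence $|\rho'(x+iy)|^2\le\|\rho'\|_\infty^2+O(y^2)$. We may assume that $\rho$ is not constant. Then Lemma \ref{lem:holo} applies with $\tau=c_\rho/\sqrt t$ and $a=(1+1/t)\|\rho'\|_\infty$, and
\[
\kappa^{t-1}\le e^2\max(1,r\|\rho'\|_\infty)^{t-1}.
\]
For $0<\epsilon\le1$ take $v=c\,\epsilon\tau/\sqrt{\ln(td)}$, with $c$ a small universal constant. We obtain a $(v,C_\rho n/\epsilon^2)$-Gaussian description of $\ch$. If $d_t=1$, set $\epsilon=1$ and apply Lemma \ref{lem:scalar}. In general, Lemma \ref{lem:cover} gives $\ln N(\ch,m,\epsilon)\le2C_\rho n/\epsilon^2$, and Lemma \ref{lem:dudley} finishes the proof. \qed

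\subsection{Proof of Theorem \ref{thm:holder}}
We approximate $\rho$ by a function that can be estimated almost without bias, as is done in the estimation of nonsmooth functionals \cite{LNS}. Constants in this proof depend on $\rho,s,t,r$.

Write $s=k+\alpha$ as in the definition. Let $K(z)$ be $e^{-z^2}$ times a real polynomial of degree at most $k$, chosen so that $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le k$. This is possible because the Gram matrix of $1,u,\ldots,u^k$ for the weight $e^{-u^2}$ is invertible. For $0<\tau\le t^{-1/2}$, define the entire function
\[
\phi(z)=\frac1\tau\int_\reals K\left(\frac{z-u}\tau\right)\rho(u)\,du.
\]
For real $z$ we have $\phi(z)=\int K(u)\rho(z-\tau u)\,du$, so Taylor's theorem gives $|\phi-\rho|=O(\tau^s)$ on $\reals$. Integration by parts gives, for $|\mathrm{Im}\,z|\le\tau$,
\[
|\phi'(z)|\le\|\rho'\|_\infty\sup_{|y|\le1}\int_\reals|K(u+iy)|\,du=O(1).
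\]
Thus Lemma \ref{lem:holo} applies to $\phi$ with $\Lambda=O(\sqrt d)$.

Replacing $\rho$ by $\phi$ introduces an error of norm $O(\sqrt d\,\tau^s)$ in each layer, and later layers amplify it by $O(1)$. Given $0<\epsilon\le1$, take $\tau=c(\epsilon/\sqrt d)^{1/s}$ with $c$ small. Then $\|f^\rho_\bW(x)-f^\phi_\bW(x)\|\le\epsilon/2$ for all admissible $\bW$ and all $x$. Next take $v=c'\min(\tau,\epsilon)/\sqrt{\ln(td)}$ with $c'$ small. Lemmas \ref{lem:holo} and \ref{lem:cover} give an $\epsilon/2$-cover of $\cn^\phi_{r,R}(\bW^0)$, which is an $\epsilon$-cover of $\ch$. Therefore
\[
\ln N(\ch,m,\epsilon)=O\left(dR^2\ln d\cdot\left[\frac1{\epsilon^2}+\left(\frac d{\epsilon^2}\right)^{1/s}\right]\right)=O\left(\frac{d^{1+1/s}R^2\ln d}{\epsilon^2}\right).
\]
On the other hand, the admissible weights lie in a ball of radius $r\sqrt{td}$ in dimension at most $td^2$. The recursion in the proof of Lemma \ref{lem:holo} shows that $f^\rho_\bW(x)$ is $O(\sqrt d)$-Lipschitz on them. So we also have $\ln N(\ch,m,\epsilon)=O(d^2\ln(d/\epsilon))=O(d^2\ln(d)/\epsilon^2)$. Apply Lemma \ref{lem:dudley}. \qed

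\section{Proofs of Theorems \ref{thm:lower-all}, \ref{thm:kink} and \ref{thm:ball}}

In this section $O(\cdot)$ hides constants that depend only on $\rho$ and $s$. Let $M$ be the largest power of two that is at most $d/4$. Let $U_1,\ldots,U_M\in\{\pm1\}^M$ be the columns of a Hadamard matrix. For a matrix $Y$ with $M'\le M$ columns, define
\[
Y^\sharp=\frac1M\sum_{i\le M'}Ye_iU_i^T.
\]
Orthogonality of the $U_i$ gives
\begin{equation}\label{eq:lookup}
Y^\sharp U_i=Ye_i\quad(i\le M'),\qquad\|Y^\sharp\|^2=\frac{\|Y\|^2}M,\qquad\|Y^\sharp\|_F^2=\frac{\|Y\|_F^2}M.
\end{equation}
So a first layer can look up a column of $Y$. To multiply two signs $\alpha,\beta$ we use the following identity, valid for every function $\psi$:
\begin{equation}\label{eq:product}
\sum_{e,e'\in\{\pm1\}}ee'\,\psi\big(a+b(e\alpha+e'\beta)\big)=\alpha\beta\,\big(\psi(a+2b)-2\psi(a)+\psi(a-2b)\big).
\end{equation}

Two simple norm estimates will be used repeatedly. Recovering a vector by averaging $k$ copies of it is a linear map of norm $k^{-1/2}$. Sending each coordinate of a vector to at most $k$ neurons of its own, with bounded coefficients, is a linear map of norm $O(\sqrt k)$. Biases are produced in this way from constant coordinates. Unused neurons get zero incoming and outgoing weights.

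\subsection{Fitting Signs with any Non-Affine Activation}

\begin{proof}[Proof of Theorem \ref{thm:lower-all}]
Since $\rho$ is continuous and not affine, there are $a,b$ with $\Delta:=\rho(a+2b)-2\rho(a)+\rho(a-2b)\ne0$. Let $M'=\lfloor\theta M\rfloor$ for a small constant $\theta>0$. Let $N$ be the largest power of two that is at most $\min(R^2,M')$. Let $\beta_1,\ldots,\beta_N$ be the rows of a Hadamard matrix of order $N$, and let $H$ be that matrix divided by $\sqrt N$. For $i\le M'$ and $p\le N$, the point $x_{i,p}\in\{\pm1\}^d$ consists of $U_i$, then $M/N$ copies of $\beta_p$, and then ones. The set $A$ of these points has size $NM'=\Omega(dR^2)$, and $|A|\le dR^2$.

Let $\mathcal M$ be the set of $Y\in\{\pm1\}^{N\times M'}$ with $\|Y\|\le C_2\sqrt{M'}$. By (F3), it contains at least half of all sign matrices, for a universal $C_2$. Given $Y\in\mathcal M$, use \eqref{eq:lookup} to build $4N$ neurons whose values on $x_{i,p}$ are
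\[
\rho\big(a+b(eY_{ji}+e'\beta_p(j))\big),\qquad j\le N,\quad e,e'\in\{\pm1\}.
\]
The first layer has squared norm $O((M'+N)/M)=O(\theta)$, so its norm is at most $1/2$ for small $\theta$. Its rank is at most $4N$, so its Frobenius norm is at most $\sqrt N\le R$. Take output weights $\eta ee'/(\Delta\sqrt N)$, whose norm is at most $1$ when $0<\eta\le|\Delta|/2$. By \eqref{eq:product}, the output on $x_{i,p}$ is $\eta(HY)_{pi}$.

Let $\Gamma$ be a standard Gaussian $N\times M'$ matrix. Use rotation invariance, and choose $Y=\mathrm{sign}(\Gamma)$ whenever this matrix is in $\mathcal M$. The supremum is always nonnegative, as $\mathcal M=-\mathcal M$, so
\[
\E\sup_{Y\in\mathcal M}\inner{\Gamma,HY}=\E\sup_{Y\in\mathcal M}\inner{\Gamma,Y}\ge\tfrac12\sqrt{2/\pi}\,|A|\ge|A|/3.
\]
Choose a universal $T$ with $\E[\Gamma_{11}^2\one_{|\Gamma_{11}|>T}]\le1/36$. Since $\|HY\|_F^2=|A|$, the entries of $\Gamma$ of magnitude above $T$ contribute at most $|A|/6$ to the left side. The contraction principle, applied to the other entries, gives $\E_\xi\sup_Y\inner{\xi,HY}\ge|A|/(6T)$. Finally $|z-\clip(z)|\le z^2$, so clipping the outputs costs at most $\eta^2|A|$. Lemma \ref{lem:lower} applies with $\gamma=\eta/(6T)-\eta^2$, which is a positive constant for small $\eta$.
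\end{proof}

\subsection{Gates and Parities from a Kink}
From now on $\rho$ has a kink of order $s$ at $z_0$. We need two small networks. The first multiplies a small real number by two signs.

\begin{lemma}\label{lem:gate}
There is a finite sum $G(\alpha,\beta,u)=\sum_\nu w_\nu\,\rho(a+b_\nu\alpha+b'_\nu\beta+c_\nu u)$ such that
\[
G(\alpha,\beta,u)=\alpha\beta u+O(|u|^{4s})
\]
for $\alpha,\beta\in\{\pm1\}$ and all sufficiently small $u$. For the ReLU the error is zero.
\end{lemma}
\begin{proof}
The function $\rho$ is $C^\infty$ on a punctured interval around $z_0$. We claim that this set contains points $a-2b,a,a+2b$ with $\Delta:=\rho'(a+2b)-2\rho'(a)+\rho'(a-2b)\ne0$. Otherwise $\rho'$ is affine on each side of $z_0$, and triples that straddle $z_0$ show that the two affine functions coincide. Then $\rho$ is a polynomial near $z_0$, which makes $z_+^s$ a $C^\infty$ function near $0$. This is false.

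Let $k=\lceil4s\rceil$. Solve the Vandermonde system $\sum_{j=0}^{k-1}\theta_jj^l=\one_{l=1}$, $0\le l<k$, and put
\[
G(\alpha,\beta,u)=\frac1\Delta\sum_{e,e'\in\{\pm1\}}ee'\sum_{j=0}^{k-1}\theta_j\,\rho\big(a+b(e\alpha+e'\beta)+ju\big).
\]
By Taylor's theorem the inner sum is $\rho'(a+b(e\alpha+e'\beta))\,u+O(|u|^k)$, with no error for the ReLU. Now apply \eqref{eq:product} to $\rho'$.
\end{proof}

The second network reads off the parity of an integer presented at a tiny scale $\tau$. Its output has size $\tau^s$, even when the range of the integer is large. This is where the order of the kink enters.

\begin{lemma}\label{lem:parity}
There are constants $K,c>0$ such that for every integer $q\ge1$ and every $0<\tau\le cq^{-s-2}$ there is a sum $\Psi(z)=\sum_\nu w_\nu\,\rho(b_\nu+z)$ with $O(q)$ terms, with $w_\nu,b_\nu=O(1)$, and with
\[
\Psi(K\tau k)=(-1)^k\tau^s\qquad\text{for }k=0,\ldots,q-1.
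\]
\end{lemma}
\begin{proof}
Let $\mu=\lceil s\rceil+2$ and $\varphi(z)=\sum_{j=0}^\mu(-1)^j\binom\mu j(z-j)_+^s$. Then $\varphi(z)=0$ for $z\le0$, and $\varphi(1)=1$. For $z\ge2\mu$, the value $\varphi(z)$ is the $\mu$-th derivative of $z^s$ at a point of $[z-\mu,z]$, so it is $O(z^{-2})$. Fix $K\ge2\mu$ with $\sum_{j\ge1}|\varphi(1+Kj)|\le1/4$. Define
\[
\psi(z)=\frac1{\rho_1(0)}\sum_{j=0}^\mu(-1)^j\binom\mu j\rho\big(z_0+(1-j)\tau+z\big),\qquad\Phi_{kl}=\tau^{-s}\psi(K\tau(k-l))
\]
for $0\le k,l<q$. All arguments of $\rho$ that occur in $\Phi$ are within $O(q\tau)$ of $z_0$. In that range
\[
\rho(z_0+z)=\rho_0(z)+\rho_1(0)z_+^s+O((q\tau)^{s+1}),
\]
and the $\mu$-th difference of $\rho_0$ with step $\tau$ is $O(\tau^\mu)$. Hence $\Phi_{kl}=\varphi(1+K(k-l))+O(q^{s+1}\tau)$. For small $c$, each row of $\Phi-\mathrm{Id}$ has $\ell_1$ norm at most $1/2$. So the system $\sum_l\Phi_{kl}\theta_l=(-1)^k$ has a solution with $\|\theta\|_\infty\le2$. Take $\Psi(z)=\sum_l\theta_l\,\psi(z-K\tau l)$.
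\end{proof}

\subsection{A Locally Decodable Code with Flat Spectrum}
Let $D\le d$ be a sufficiently large parameter; all limits below are as $D\to\infty$. Put $n=\lceil\sqrt{\ln D/\ln\ln D}\,\rceil$. Let $q$ be the largest power of two with $q^{n+3}\le D$, and let $N=q^n$. Then $\ln q\sim\sqrt{\ln D\ln\ln D}$, while $n\ln(2n)\sim\frac12\ln q$. Thus, for large $D$,
\begin{equation}\label{eq:params}
\max\left((2n)^n,\ 2^{n+3},\ 2\ln D\right)\le q\le\cl(D),\qquad D/q^4\le N\le D/q^3,\qquad q=N^{o(1)}.
\end{equation}
Let $J$ be the largest power of two that is at most $\min(N,\ d/(q^3N))$. Then $JN\le8M/q^3$. In particular $J$ and $N$ divide $M$, and $JN\ln(JN)\le M$.

Let $\F$ be the field with $q$ elements, $\F^*=\F\setminus\{0\}$ and $V=\F^n$. Let $I\subset V$ be the $n$-th power of a set of $\lfloor q/n\rfloor$ field elements, so that $|I|\ge N/(2n)^n\ge N/q$. Let $\J=\F_2^{\log_2J}$, and identify $V$ additively with $\F_2^{\log_2N}$. The characters of $\J$ and $V$ are $\alpha_j(j')=(-1)^{\inner{j,j'}}$ and $\beta_p(p')=(-1)^{\inner{p,p'}}$. Let $H$ be the orthogonal Walsh--Hadamard matrix of $\J\times V$. Multiplication by a character is a shift in the Fourier domain, so for $c\in\reals^{\J\times V}$,
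\begin{equation}\label{eq:shift}
\big(H\diag(\alpha_j\otimes\beta_p)Hc\big)(0,y)=c(j,p+y).
\end{equation}

Item 1 of the next lemma is the classical decoding of Reed--Muller codes along lines \cite{BF,Ye}. We randomize the codewords to obtain items 2 and 3. A different connection between locally decodable codes and the failure of uniform convergence appears in \cite{BDG}.

\begin{lemma}\label{lem:code}
For every $M'\le M$ and $g:[M']\times\J\times I\to\{\pm1\}$ there are sign matrices $C_\lambda$, $\lambda\in\F^*$, with rows indexed by $\J\times V$ and with $M'$ columns, such that:
\begin{enumerate}
\item $\prod_{\lambda\in\F^*}(C_\lambda e_i)(j,p+\lambda y)=g(i,j,p)$ for all $(i,j,p)$ and all $y\in V$;
\item every entry of every $HC_\lambda$ has absolute value at most $q$;
\item $\sum_\lambda\|C_\lambda\|^2\le5qM$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character. For each $(i,j)$, interpolation on the grid $I$ gives a polynomial $P_{ij}$ with $\chi(P_{ij}(p))=g(i,j,p)$ for $p\in I$. Its total degree is at most $n(\lfloor q/n\rfloor-1)\le q-2$. Let the $Q_{ij}$ be independent uniformly random polynomials of total degree at most $q-3$, and set
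\[
(C_\lambda e_i)(j,y)=\chi\big(P_{ij}(y)+\lambda Q_{ij}(y)\big).
\]
The polynomial $\lambda\mapsto P_{ij}(p+\lambda y)+\lambda Q_{ij}(p+\lambda y)$ has degree at most $q-2$, so its values on $\F$ sum to zero. In characteristic two, this says that its sum over $\F^*$ equals its value $P_{ij}(p)$ at $0$. Hence item 1 holds for every choice of the $Q_{ij}$.

Polynomials of degree $q-3$ interpolate arbitrary values at any $q-2$ points. So for fixed $\lambda$ and $i$, the entries of $C_\lambda e_i$ are $(q-2)$-wise independent uniform signs. Since $q-2$ is even, each entry $X$ of $HC_\lambda e_i$ has the same $(q-2)$-th moment as under full independence. Khintchine's inequality gives $\E X^{q-2}\le q^{(q-2)/2}$, so $\Pr(|X|>q)\le q^{-(q-2)/2}$. For fixed $i$, the number of entries over all $\lambda$ is at most $qJN\le q^{2n+1}$. By \eqref{eq:params}, they all satisfy item 2 with probability at least $1/2$.

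Condition on this event separately for each $i$. The columns of each $C_\lambda$ remain independent, their squared norms are $JN$, and their second moment matrices are at most $2\,\mathrm{Id}$. By (F4), $\E\|C_\lambda\|^2\le2(e-1)M+JN\ln(JN)\le5M$. So some outcome also satisfies item 3.
\end{proof}

\subsection{Shattering with Three Layers}
The network works as follows. The first layer looks up the Fourier transform of a codeword and multiplies it by a character supplied by the input. The second layer transforms back, which shifts the queried position to the origin, and decodes along every line. The output layer adds up the results.

\begin{lemma}\label{lem:network}
Let $0<\tau\le q^{-s-4}$ and $\eta=Kq^2\tau/2$. There are points $x_{i,j,p}\in\{\pm1\}^d$, indexed by $[M]\times\J\times I$, and matrices $W_1^0,W_2^0,W_3^0$ of rank at most $3N$ with $\|W_l^0\|^2=O(1/q)$, with the following property. For every $M'\le M$ and every $g:[M']\times\J\times I\to\{\pm1\}$ there is $W_1$ with
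\[
\|W_1-W_1^0\|^2=O(q\eta^2),\qquad\|W_1-W_1^0\|_F^2=O\left(q\eta^2JNM'/M\right),
\]
such that $f=W_3^0\circ\rho\circ W_2^0\circ\rho\circ W_1$ satisfies, for all $i\le M'$, $j\in\J$ and $p\in I$,
\[
f(x_{i,j,p})=\frac{\sqrt N}q\left(\tau^sg(i,j,p)+O\left(N(q\eta)^{4s}\right)\right).
\]
For the ReLU the error term is zero.
\end{lemma}
\begin{proof}
The point $x_{i,j,p}$ consists of $U_i$, then $M/J$ copies of $\alpha_j$, then $M/N$ copies of $\beta_p$, and then $d-3M\ge M$ ones. Take the $C_\lambda$ from Lemma \ref{lem:code}, and write $\delta=(q\eta)^{4s}$. Note that $q\eta=O(q^{-2})$, and that Lemma \ref{lem:parity} applies to $\tau$ when $D$ is large.

\emph{First layer.} For each $\lambda\in\F^*$ and $(j',p')\in\J\times V$, include the $O(1)$ neurons of the gate
\[
o_\lambda(j',p')=G\big(\alpha_j(j'),\ \beta_p(p'),\ \eta(HC_\lambda e_i)(j',p')\big).
\]
The first two arguments and the biases are obtained by averaging input coordinates. The third argument is obtained by applying $\eta(HC_\lambda)^\sharp$ to the block $U_i$. Include also $q^2N$ neurons that output a fixed nonzero value of $\rho$. In total there are $O(qJN+q^2N)=O(d/q)$ neurons.

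Let $W_1^0$ agree with this layer outside the first input block, and vanish on that block. It does not depend on $g$ or $M'$, and its rank is at most $J+N+1\le3N$. Each coordinate of $\alpha_j$ is averaged from $M/J$ copies and sent to $O(qN)$ neurons. Each coordinate of $\beta_p$ is averaged from $M/N$ copies and sent to $O(qJ)$ neurons. The constant is averaged from at least $M$ copies and sent to $O(d/q)$ neurons. Therefore
\[
\|W_1^0\|^2=O\left(\frac{qJN}M+\frac d{qM}\right)=O(1/q).
\]
The matrix $W_1-W_1^0$ is a stack of $O(1)$ bounded multiples of each $\eta(HC_\lambda)^\sharp$. Its two norm bounds follow from \eqref{eq:lookup}, item 3 of Lemma \ref{lem:code}, and $\|C_\lambda\|_F^2=JNM'$.

\emph{Second layer.} By item 2 of Lemma \ref{lem:code}, the third argument of each gate has magnitude at most $q\eta$. By Lemma \ref{lem:gate}, each coordinate of $o_\lambda$ is within $O(\delta)$ of the corresponding coordinate of $\eta\diag(\alpha_j\otimes\beta_p)HC_\lambda e_i$. The Euclidean distance between the two vectors is then $O(\sqrt{JN}\,\delta)=O(N\delta)$. For $y\in V$ define
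\[
z_y=\frac1{q^2}\left(\eta(q-1)-\sum_{\lambda\in\F^*}(Ho_\lambda)(0,\lambda y)\right).
\]
Let $k_y$ be the number of $\lambda\in\F^*$ with $(C_\lambda e_i)(j,p+\lambda y)=-1$. By \eqref{eq:shift},
\[
z_y=\frac{2\eta k_y}{q^2}+O(N\delta/q)=K\tau k_y+O(N\delta/q).
\]
The second layer consists of the $O(q)$ neurons of $\Psi(z_y)$, for each $y\in V$. Its width is $O(qN)\le d$. Item 1 of Lemma \ref{lem:code} says that $(-1)^{k_y}=g(i,j,p)$. Since $\Psi$ is $O(q)$-Lipschitz,
\begin{equation}\label{eq:decoded}
\Psi(z_y)=\tau^sg(i,j,p)+O(N\delta)\qquad\text{for every }y\in V.
\end{equation}

We now bound the matrix $W_2^0$ of this layer. The map from the first hidden layer to $(o_\lambda)_\lambda$ has norm $O(1)$. Since $y\mapsto\lambda y$ is a bijection, the linear part of the map $(o_\lambda)_\lambda\mapsto(z_y)_y$ has norm at most $q^{-3/2}$. Sending each $z_y$ to its neurons multiplies the norm by $O(\sqrt q)$. The $O(qN)$ bounded biases are produced from the $q^2N$ constant neurons, by a rank one map of norm $O(q^{-1/2})$. So $\|W_2^0\|^2=O(1/q)$, and the rank is at most $N+1$.

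\emph{Third layer.} The output is $\frac1{q\sqrt N}\sum_y\Psi(z_y)$. This uses $O(qN)$ weights of size $O(1/(q\sqrt N))$, so $\|W_3^0\|^2=O(1/q)$. The formula for $f$ follows from \eqref{eq:decoded}. Neither $W_2^0$ nor $W_3^0$ depends on $g$ or $M'$. The gates were the only source of error, and they are exact for the ReLU.
\end{proof}

For large $D$, all the spectral norms in Lemma \ref{lem:network} are at most $1/2$. It remains to choose $\tau$ and $M'$.

\begin{proof}[Proof of Theorem \ref{thm:kink}]
Take $\tau=(2q/\sqrt N)^{1/s}$, which is admissible because $q=N^{o(1)}$. Then $(q\eta)^{4s}=N^{-2+o(1)}$, and so $f(x_{i,j,p})=2g(i,j,p)+o(1)$. Take
\[
M'=\min\left(M,\ \left\lfloor\frac{R^2M}{q^2\eta^2JN}\right\rfloor\right).
\]
This is at least $1$, because $R\ge1\ge\eta$ and $q^2JN\le M$. Also $\|W_1-W_1^0\|_F^2=O(R^2/q)\le R^2/4$. The networks of Lemma \ref{lem:network} therefore lie in $\cn^\rho_{1,R}(\bW^0)$, and they $1$-shatter $M'J|I|$ points. We have
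\[
M\ge d/8,\qquad JN\ge\tfrac12\min(N^2,\ d/q^3),\qquad\eta^2\le K^2q^6N^{-1/s}.
\]
Together with \eqref{eq:params}, these give, for large $D$,
\[
M'J|I|\ge\frac1{2q}\min\left(MJN,\ \frac{R^2M}{q^2\eta^2}\right)\ge\frac d{q^{14}}\min\left(d,\ D^2,\ R^2D^{1/s}\right).
\]
Recall that $q\le\cl(D)$. Part 1 is the case $D=d$, and the reference matrices do not depend on $R$. For part 2 take $D=R^2$. The rank bound gives $\|W_l^0\|_F^2=O(N/q)\le R^2/4$, so the same networks lie in $\cn^\rho_{1,R}(\mathbf 0)$. Finally, $D^2\ge R^2D^{1/s}=R^{2+2/s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Apply Lemma \ref{lem:network} to the ReLU with $D=d$, $\tau=q^{-5}$ and $M'=1$. For large $d$ we get $\|W_1-W_1^0\|_F\le1$, and $f(x_{1,j,p})=g(1,j,p)\sqrt N/q^6$ exactly. A ReLU network is positively homogeneous. Hence the unit vectors $x_{1,j,p}/\sqrt d$ are shattered with margin $q^{-6}\sqrt{N/d}\ge q^{-8}$. There are $J|I|\ge N/q\ge d/q^5$ of them, and $q\le\cl(d)$.
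\end{proof}

\section{Future Work}
Two quantitative gaps remain. For strongly bounded activations, the upper and lower bounds on the sample complexity differ by a factor of $\ln d$. For finite smoothness they differ by a power of $\cl(d)$, which comes from the rate and the locality of the code, and by logarithmic factors. We also do not know the best power of $t$ in Theorem \ref{thm:analytic}.

The reference matrices in part 1 of Theorem \ref{thm:kink} are built to act as a decoder. It would be interesting to know the sample complexity of ReLU networks around a typical Gaussian initialization. Our result implies that a bound of $\tilde O(dR^2/\epsilon^2)$ in that setting would have to use more about the initialization than its spectral norm.

Finally, with zero reference matrices, part 2 of Theorem \ref{thm:kink} is nearly tight for depth three ReLU networks. We leave open whether $\tilde O(dR^{2+2/s}/\epsilon^2)$ is an upper bound for every $s$ and every constant depth.

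\end{document}
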